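\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bbe}{\mathbf{e}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\fG}{f^{\mathrm{GEV}}}

\title{A Short Proof of Submodularity for Maximum Capture Problems
under Generalized Extreme Value Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the maximum capture problem, in which a firm opens facilities to win
customers from its competitors. Dam, Ta and Mai proved that the captured demand
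is submodular under every generalized extreme value (GEV) choice model. We give
a one-paragraph proof of this theorem. A partial derivative of the relaxed
objective is a sum of positive fractions, and raising any other coordinate can
only lower the numerators and raise the denominators. The proof uses the chain
rule and the mean value theorem. It needs no auxiliary lemma and no random
utility representation, and we show by an example that it also applies where no
such representation exists. Strict monotonicity and the $(1-1/e)$ guarantee for
the greedy heuristic follow at once.
\end{abstract}

\section{Introduction}

A firm that enters a competitive market must decide where to open its
facilities, knowing that each customer remains free to go to a competitor. When
the customers' decisions are described by a discrete choice model, maximizing
the firm's expected demand is known as the \emph{maximum capture problem} (MCP).
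Both heuristic and exact methods for the MCP exploit submodularity: the gain
from one more facility does not grow as other facilities are opened.

\citet[Theorem~1]{Dam2021} established this property for the whole generalized
extreme value (GEV) family, which contains the multinomial logit (MNL), nested
logit and cross-nested logit models. We know of two routes to their theorem, and
each passes through an intermediate result. The original proof first shows that
the generating function of the model defines a monotonic submodular set
function, and then transfers this to the objective. The other route first
represents the model by random utility maximization (RUM), and then recognizes
the objective as a coverage function. In this paper we do without either
intermediate result.

\medskip\noindent\textbf{Our contributions:}
We prove the theorem, for every GEV model, by inspecting one first derivative of
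the objective. The formula for this derivative already appears in
\citet[proof of Proposition~2]{Dam2021}, where its sign is recorded for use in a
local search. Our observation is that the same formula is visibly non-increasing
in the other coordinates, and that this is all the theorem requires. We
differentiate only at positive points, so the proof also covers models such as
the nested logit whose derivatives degenerate when locations are closed. The
theorem is not new and the tools are standard; what we contribute is the shorter
argument.

\medskip\noindent\textbf{Literature review:}
The GEV family and its RUM representation are due to \citet{McFadden1978}. For
the MCP, submodularity under the MNL model can be found in \citet{Benati2002},
and \citet{Dam2021} extend it to all GEV models. \citet{Ljubic2018} and
\citet{Le2024} use submodular cuts in exact methods for the MNL and cross-nested
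logit models, respectively. \citet[Lemma~4.2]{Berbeglia2020} show that total
demand is submodular under any RUM model. \citet{Legault2022} reach the same
conclusion for the MCP through a maximum covering reformulation, and point out
that it generalizes the GEV result.

The idea of verifying submodularity through partial derivatives is classical and
we take it from \citet{Topkis1978}. \citet{Bian2020} call its first-order form a
\emph{weak antitone} gradient, and also study compositions that preserve
submodularity. The part of this idea that we need takes one sentence, which is
included in our proof.

\medskip\noindent\textbf{Paper outline:}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:proof} contains
the proof and its consequences. We compare it with the earlier proofs in
Section~\ref{sec:compare} and conclude in Section~\ref{sec:conc}.

\medskip\noindent\textbf{Notation:}
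We write $[m]=\{1,\ldots,m\}$ and set vectors in boldface. Inequalities between
vectors and the product $\circ$ are taken entry by entry. The $j$-th unit vector
is $\bbe^j$, the all-ones vector is $\bone$, and $\bx^S\in\{0,1\}^m$ is the
indicator vector of $S\subseteq[m]$.

\section{GEV Models and the Maximum Capture Problem}
\label{sec:model}

This section recalls the setting of \citet{Dam2021}.

\subsection{Generalized Extreme Value Models}

A GEV model on $m$ alternatives is specified by a choice probability generating
function (CPGF) $G$. We write $\partial G_{j_1\ldots j_r}$ for the result of
differentiating $G$ successively in $Y_{j_1},\ldots,Y_{j_r}$.

\begin{remark}[Defining properties of a CPGF]\label{rem:cpgf}
A CPGF is a continuous function $G$ on $\bbR^m_+$ such that
\begin{itemize}
\item[(i)] $G\ge 0$;
\item[(ii)] $G(\lambda\bY)=\lambda G(\bY)$ for all $\lambda>0$;
\item[(iii)] $G(\bY)\to\infty$ when any one coordinate tends to infinity;
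\item[(iv)] at every $\bY>\bzero$ and for distinct $j_1,\ldots,j_r$, the
derivative $\partial G_{j_1\ldots j_r}(\bY)$ is positive for odd $r$ and
non-positive for even $r$.
\end{itemize}
\end{remark}

Continuity expresses the usual convention that a closed location is the limit of
one whose utility tends to $-\infty$. We impose (iv) only at positive points
because it can fail on the boundary: the nested logit function
$G(\bY)=(Y_1^2+Y_2^2)^{1/2}$ has $\partial G_1(0,1)=0$.

\subsection{The Maximum Capture Problem}

There are $m$ candidate locations and a finite, non-empty set $I$ of customer
zones. Zone $i$ has $q_i>0$ customers, a CPGF $G^i$, and deterministic utilities
$v_{ij}$, which we collect in the vector $\bY^i$ with entries
$Y^i_j=e^{v_{ij}}>0$. The competitors' total weight is normalized to $1$. If the
firm opens the set $S$, a customer of zone $i$ visits $j\in S$ with probability
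\begin{equation}\label{eq:prob}
P^i(j\mid S)=\frac{Y^i_j\,\partial G^i_j(\bx^S\circ\bY^i)}
{1+G^i(\bx^S\circ\bY^i)} .
\end{equation}
The MCP asks for a feasible set that maximizes
$\fG(S)=\sum_{i\in I}q_i\sum_{j\in S}P^i(j\mid S)$. By Euler's identity, that
is, the derivative of (ii) at $\lambda=1$, the numerators in \eqref{eq:prob} add
up to $G^i(\bx^S\circ\bY^i)$. The objective thus takes its usual form
\begin{equation}\label{eq:obj}
\fG(S)=F(\bx^S),\qquad\text{where}\qquad
F(\bx)=\sum_{i\in I}q_i\left(1-\frac{1}{1+G^i(\bx\circ\bY^i)}\right).
\end{equation}
The function $F$ is continuous on $\bbR^m_+$.

\section{Submodularity and Monotonicity under GEV Models}
\label{sec:proof}

We begin with the main theorem, since our proof needs no preparation.

\begin{theorem}[Submodularity; \citealp{Dam2021}]\label{th:sub}
For all $A\subseteq B\subseteq[m]$ and $j\in[m]\setminus B$,
\[
\fG(A\cup\{j\})-\fG(A)\;\ge\;\fG(B\cup\{j\})-\fG(B).
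\]
\end{theorem}

\begin{proof}
At any $\bx>\bzero$, the chain rule gives
\begin{equation}\label{eq:grad}
\frac{\partial F}{\partial x_j}(\bx)=\sum_{i\in I}
\frac{q_iY^i_j\,\partial G^i_j(\bx\circ\bY^i)}
{\bigl(1+G^i(\bx\circ\bY^i)\bigr)^2}.
\end{equation}
Raising a coordinate $x_k$ with $k\ne j$ cannot increase this sum: the
numerators are positive and do not increase, as $\partial G^i_j>0$ and
$\partial G^i_{jk}\le0$, while the denominators increase, as $G^i\ge0$ and
$\partial G^i_k>0$. Hence, if $\bzero<\ba\le\bb$ and $a_j=b_j$, the function
$t\mapsto F(\ba+t\bbe^j)-F(\bb+t\bbe^j)$ has a non-negative derivative on
$[0,1]$. Comparing its values at $t=1$ and $t=0$ gives
\[
F(\ba+\bbe^j)-F(\ba)\;\ge\;F(\bb+\bbe^j)-F(\bb).
\]
Take $\ba=\bx^A+\varepsilon\bone$ and $\bb=\bx^B+\varepsilon\bone$, and let
$\varepsilon\downarrow0$.
\end{proof}

The shift by $\varepsilon$ serves only to keep the derivatives away from the
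boundary. If (iv) is assumed on all of $\bbR^m_+$, as it is used in
\citet{Dam2021}, the same proof works with $\varepsilon=0$ and no limit is
needed.

Strict monotonicity \citep[Proposition~1]{Dam2021} is now a consequence of the
theorem.

\begin{proposition}[Monotonicity]\label{prop:mono}
For all $S\subseteq[m]$ and $j\in[m]\setminus S$, we have
$\fG(S\cup\{j\})>\fG(S)$.
\end{proposition}

\begin{proof}
For some $\tau\in(0,1)$,
\[
\fG(S\cup\{j\})-\fG(S)\;\stackrel{(a)}{\ge}\;F(\bone)-F(\bone-\bbe^j)
\;\stackrel{(b)}{=}\;\frac{\partial F}{\partial x_j}(\bone-\tau\bbe^j)
\;\stackrel{(c)}{>}\;0,
\]
where $(a)$ is Theorem~\ref{th:sub} with $B=[m]\setminus\{j\}$, $(b)$ is the
mean value theorem, and $(c)$ follows from \eqref{eq:grad}.
\end{proof}

The greedy heuristic starts from the empty set and adds a location of largest
marginal gain, $C$ times. \citet{Nemhauser1978} prove that, for any
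non-decreasing submodular set function $h$ with $h(\emptyset)=0$, the resulting
set has value at least $(1-1/e)\max_{|S|\le C}h(S)$. Since $\fG(\emptyset)=0$,
we recover the guarantee stated by \citet{Dam2021}.

\begin{corollary}[Greedy guarantee]
Under any GEV model and any cardinality constraint $|S|\le C$ with $C\in[m]$, the
greedy heuristic captures at least a fraction $1-1/e$ of the optimal demand.
\end{corollary}

The inequalities in Theorem~\ref{th:sub} and Proposition~\ref{prop:mono} are
preserved by taking expectations over random vectors $\bY^i$. All three results
therefore extend to mixtures of GEV models, including the mixed logit model.

\section{Comparison with Earlier Proofs}
\label{sec:compare}

This section identifies the steps that our proof removes. Nothing in it is
needed for Section~\ref{sec:proof}.

\subsection{The Finite-Difference Proof}

\citet{Dam2021} rely on the same sign conditions as we do, in three stages. They
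first show that $S\mapsto G^i(\bx^S\circ\bY^i)$ is increasing. Next, using two
auxiliary functions and adding the elements of $B\setminus A$ one at a time,
they show that it is submodular. Finally, they write each marginal gain of the
objective over a common denominator and compare the resulting fractions. This
last stage is an instance of the rule that an increasing concave function of a
monotonic submodular set function is submodular.

We differentiate the objective itself and pass to finite differences only once,
at the end. The chain rule then replaces the third stage, and the two
set-function statements about $G^i$ are never needed.

\subsection{The Coverage Proof}

Suppose that the choices come from random utilities, and let $E_{ij}$ be the
event that a customer of zone $i$ prefers location $j$ to all competitors. The
captured demand is then
\begin{equation}\label{eq:cover}
\sum_{i\in I}q_i\Pr\Bigl(\,\bigcup_{j\in S}E_{ij}\Bigr),
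\end{equation}
which is a coverage function and hence submodular
\citep{Berbeglia2020,Legault2022}. Once the random utilities are given, this
argument is very short, and it reaches RUM models outside the GEV family, which
ours does not.

To obtain Theorem~\ref{th:sub} in this way, however, one must show that
\eqref{eq:obj} has the form \eqref{eq:cover}. This is the theorem of
\citet{McFadden1978}, and it is where the work lies. One verifies that
$\exp\bigl(-e^{-z_0}-G(e^{-z_1},\ldots,e^{-z_m})\bigr)$ is a distribution
function, by an induction that uses the sign conditions (iv) of every order. One
then integrates, using (ii), to recover the probabilities \eqref{eq:prob}.

Our proof uses (iv) only for $r\le2$. The next proposition shows that no
coverage representation can be derived from so little.

\begin{proposition}[Submodularity without coverage]
There is a one-zone instance whose generating function is continuous and
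satisfies (i)--(iii), and (iv) for $r\le2$, such that the objective
\eqref{eq:obj} is submodular but is not of the form \eqref{eq:cover}.
\end{proposition}

\begin{proof}
Take $m=3$ and $q_1=1$. Let $M(\bY)=(1/Y_1+1/Y_2+1/Y_3)^{-1}$ for $\bY>\bzero$,
let $M=0$ on the boundary, and put
\[
G(\bY)=Y_1+Y_2+Y_3-M(\bY).
\]
As $M$ is homogeneous of degree one and $0\le M\le\min_jY_j$, the function $G$
is continuous and satisfies (i)--(iii). For $\bY>\bzero$ and $j\ne k$,
\[
\partial G_j=1-\frac{M^2}{Y_j^2}>0,\qquad
\partial G_{jk}=-\frac{2M^3}{Y_j^2Y_k^2}<0,
\]
so the proof of Theorem~\ref{th:sub} applies unchanged. Now choose
$\bY^1=(1/8,1/8,1/8)$. On sets of size $1$, $2$ and $3$, the values of
$G(\bx^S\circ\bY^1)$ are $1/8$, $1/4$ and $1/3$, so the objective equals $1/9$,
$1/5$ and $1/4$. If these were the probabilities of the unions of events
$E_1,E_2,E_3$, inclusion--exclusion would give
\[
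\Pr(E_1\cap E_2\cap E_3)=\frac39-\frac35+\frac14=-\frac1{60},
\]
which is impossible.
\end{proof}

The phenomenon behind this example is known. \citet{Feng2015} explain how
conditions on higher-order derivatives single out RUM models within a larger
class of choice models, and \citet{Sandomirskiy2024} give a related example with
three substitutable goods in the setting of preference aggregation.

\section{Conclusion}
\label{sec:conc}

We have shown that the submodularity of the MCP under any GEV model can be read
from one partial derivative of the objective, and that strict monotonicity and
the greedy guarantee follow from it. Since the argument uses only first- and
second-order sign conditions, the same guarantee is available for objectives of
the form \eqref{eq:obj} whose consistency with the RUM principle is unknown or
fails.

\end{document}
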